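\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}
\newcommand{\egen}{\epsilon_{\text{gen}}}
\newcommand{\etest}{\epsilon_{\text{test}}}
\newcommand{\eunif}{\epsilon_{\text{unif-alg}}}

\title{One exponential moment is enough to show\\ that uniform convergence can fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan and Kolter gave a linear classifier, trained by gradient descent, whose generalization error is at most $\epsilon$ although every two-sided uniform convergence bound for it is at least $1-\epsilon$. We prove their theorem in under a page, for the same distribution and algorithm and with no larger dimension. The proof computes one exponential moment of the margin and applies Markov's inequality. It needs no concentration theorem and no high-probability bound on any norm. The published theorem also has a last clause, asserted for the ramp loss at every margin parameter $\gamma\ge0$. We show that this clause is true for $\gamma\le 64$ and false for $\gamma>64$, and our short proof gives a corrected form that holds for all $\gamma$.
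\end{abstract}

\section{Introduction}

Can uniform convergence always certify that a learning algorithm generalizes, if it is applied only to the hypotheses that the algorithm typically returns? For two-sided bounds, Nagarajan and Kolter \cite[Theorem 3.1]{nk} showed that it cannot. In their example, a linear classifier learns the right signal together with a sum of high-dimensional noise vectors. The noise hardly affects a fresh test point. But if the noise in the training set is negated, the result is an equally likely dataset on which the classifier is wrong everywhere.

This idea is short, and most of the original proof goes into the estimates that support it. The proof starts from tail bounds for sub-exponential and sub-Gaussian variables. From these it derives four high-probability estimates: for the norm of each noise vector, for its inner product with the sum of the others, for the norm of the learned noise, and for the inner product of that vector with a test point. It then combines them in three margin calculations, on the training, test and negated data. In this paper we replace all of these estimates by a single calculation.

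\subparagraph{Our contributions in more detail.}
Our first contribution is the proof of Theorem~\ref{thm:main}, given in full in Appendices~\ref{app:lemma} and~\ref{app:proof}. It rests on three observations.
\begin{enumerate}
\item We can average over the training set and the test point together. The exponential moment of a margin is then a Gaussian integral, so no norm has to be controlled. Training and test points differ by one term in the exponent.
\item Losses are nonnegative, so the upper bound on the generalization error needs no analysis of the training margins.
\item A training point and its negated copy have margins $4+a$ and $4-a$. One lower bound on $a$ therefore handles both.
\end{enumerate}

Our second contribution concerns the last clause of \cite[Theorem 3.1]{nk}, which says that the uniform convergence bound and the generalization error sum to at least $1$ for every margin parameter $\gamma$. The original argument supports this only when the training loss vanishes, which its estimates guarantee for $\gamma\le10$. Our short proof gives the clause for $\gamma\le30$, and gives it for all $\gamma$ with the test loss in place of the generalization error. The unrestricted clause is false. A separate argument (Proposition~\ref{prop:range}) shows that its exact range of validity is $\gamma\le64$.

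\subsection{Related Work}

\subparagraph{Failure of uniform convergence.}
The closest work is \cite{nk}; see also the thesis \cite{thesis}. The model, the negated dataset, and the union bound that places a dataset and its negation in the same typical set are all due to Nagarajan and Kolter, and we keep them. Negrea, Dziugaite and Roy \cite{ndr} and Zhou, Sutherland and Srebro \cite{zss} adapt this argument to linear regression. Very short arguments are known for learners that are defined to err on reflected training points (\cite[Appendix H]{nk} and the hypercube example of \cite{ndr}), but those learners are not linear classifiers trained by gradient descent. Bartlett and Long \cite{bl} study model-dependent bounds in regression. Glasgow, Wei, Wootters and Ma \cite{gwwm} rule out one-sided bounds for near-max-margin classifiers when the bound must hold over a class of distributions. These results concern other algorithms or other notions of a bound. For the theorem considered here, the original proof is the simplest earlier one that we know of, and we know of no earlier mention of the exception at large $\gamma$.

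\subparagraph{Exponential moments of Gaussian products.}
The tool we use is classical. The moment generating function of a product of normal variables goes back at least to Craig \cite{craig}, and applying Markov's inequality to such a function is Chernoff's method. Integrating out one factor at a time is also standard; see, for example, \cite[Lemma 29]{jll}. Kab\'an \cite{kaban} gives closely related tail bounds for dot products under random projection. What we add is the observation that this calculation supplies every estimate the theorem needs.

\section{Provable failure of uniform convergence}

\subparagraph{Preliminaries.}
We use the framework of \cite{nk}. For $\gamma\ge0$, the ramp loss of a real-valued hypothesis $h$ at an example $(\vec x,y)$ with $y\in\{-1,+1\}$ is $\mathcal L^{(\gamma)}(h(\vec x),y)=\ell_\gamma(y\,h(\vec x))$, where
\[
\ell_\gamma(t)=\begin{cases}1 & t\le 0,\\ 1-t/\gamma & 0<t<\gamma,\\ 0&\text{otherwise.}\end{cases}
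\]
The case $\gamma=0$ is the 0-1 error. We write $\LD(h)$ for the mean of this loss under a distribution $\mathcal D$, and $\Lh_S(h)$ for its mean over a dataset $S$. The algorithm returns the hypothesis $h_S$ when trained on $S\sim\mathcal D^m$. The quantities below depend on $m$, $\delta$ and $\gamma$, which we omit from the notation.

\begin{definition}
The \textbf{generalization error} $\egen$ is the least number with
$\Pr[\LD(h_S)-\Lh_S(h_S)\le\egen]\ge1-\delta$.
The \textbf{test loss} $\etest$ is the least number with $\Pr[\LD(h_S)\le\etest]\ge1-\delta$.
\end{definition}

\begin{definition}
Call a set $\Sd$ of datasets \emph{typical} if $\Pr[S\in\Sd]\ge1-\delta$, and put
\[
U(\Sd)=\sup_{S,\tilde S\in\Sd}\bigl|\LD(h_S)-\Lh_{\tilde S}(h_S)\bigr|.
\]
The \textbf{tightest algorithm-dependent uniform convergence bound} $\eunif$ is the infimum of $U(\Sd)$ over all typical sets.
\end{definition}

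\subsection{High-dimensional linear classifier}

\textbf{Setup.} Fix $\vec u\in\mathbb R^K$ with $\|\vec u\|=1/\sqrt m$. Under $\mathcal D$, the label $y$ is a uniform sign and the input is $(\vec x_1,\vec x_2)\in\mathbb R^K\times\mathbb R^D$. Here $\vec x_1=2y\vec u$, and $\vec x_2\sim\mathcal N(0,\frac{32}{D}I)$ is independent of $y$. The classifier is $h(\vec x)=\vec w_1\cdot\vec x_1+\vec w_2\cdot\vec x_2$. Starting from zero, the algorithm takes one gradient step of learning rate $1$ to increase $y\,h(\vec x)$ at each training example. It therefore returns $\vec w_1=2m\vec u$ and $\vec w_2=\sum_{i=1}^m y^{(i)}\vec x_2^{(i)}$.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $0<\delta\le1/4$ and
\begin{equation}\label{eq:D}
D\ge 1024\,m\,\max\Bigl(\ln\frac{6m}{\delta},\ \ln\frac1\epsilon\Bigr).
\end{equation}
Then the following hold for the $\mathcal L^{(\gamma)}$ loss.
\begin{enumerate}
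\item[(i)] For $\gamma\in[0,1]$, we have $\egen\le\epsilon$ and $\eunif\ge1-\epsilon$.
\item[(ii)] For every $\gamma\ge0$, we have $\eunif\ge1-\etest$ and $\eunif\ge1-\egen-\ell_\gamma(30)$. In particular, $\eunif\ge1-\egen$ whenever $\gamma\le30$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:D} has the form $D=\Omega(\max(m\ln\frac m\delta,\,m\ln\frac1\epsilon))$ used in \cite[Theorem 3.1]{nk}. It also follows from the explicit conditions in \cite[Appendix E]{nk}, which with the constants listed there include $D\ge1152\,m\ln\frac{6m}{\delta}$ and $D\ge2304\,m\ln\frac2\epsilon$.

\subparagraph{Proof outline.}
Every margin has the form $4+a$, where $a$ is the contribution of the noise. With $\lambda=D/(512m)$, direct integration gives $\E e^{-\lambda a}\le e^{2\lambda}$ at a test point and $\E e^{-\lambda a}\le e^{-27\lambda}$ at a training point. The first bound makes the expected test loss at most $e^{-\lambda}$ for $\gamma\le1$. The second shows that, with high probability, $a>26$ at all training points. In that case $h_S$ fits $S$ with margin $30$ and misclassifies all of the negated set $S'$. Since $S'$ has the same law as $S$, any typical set contains both with probability at least $1-2\delta$, and the lower bounds follow.

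The published statement asserts $\eunif\ge1-\egen$ for all $\gamma\ge0$. The next result, proved in Appendix~\ref{app:range}, settles the values of $\gamma$ that part (ii) leaves open.

\begin{proposition}\label{prop:range}
Under the hypotheses of Theorem~\ref{thm:main}, $\eunif\ge1-\egen$ for every $\gamma\in[0,64]$. For any fixed $\gamma>64$, $m$ and $\delta$, this inequality is false for all sufficiently large $D$.
\end{proposition}

\begin{remark}
The discrepancy comes from one step in \cite[Lemma E.2]{nk}, where $\Pr[\LD(h_S)>\egen]\le\delta$ is inferred from the definition of $\egen$. This omits the training loss, which is positive for large $\gamma$. For general $\gamma$, that argument gives $\eunif\ge1-\etest$, as in part (ii). The conclusion that the clause was used for, that no choice of $\gamma$ yields a useful margin bound, remains true (Appendix~\ref{app:margin}).
\end{remark}

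\begin{remark}
Part (i) already holds when $D\ge512\,m\ln\frac1{\epsilon\delta}$, with no factor of $\ln m$ (Appendix~\ref{app:log}).
\end{remark}

\section{Conclusion and Future Work}

The failure of uniform convergence in this example follows from one symmetry and one exponential moment. Like the original theorem, the result is about two-sided bounds; see \cite{zss} for why this restriction is needed when the distribution is fixed. Our calculation uses the fact that the learned weights are a sum of independent vectors. It would be interesting to find an equally short argument for the max-margin classifier, where this is no longer so.

\appendix

\section{A Useful Lemma}\label{app:lemma}

Index the training examples by $1,\dots,m$, and give index $0$ to an independent test example. The vectors $\vec z_i=y^{(i)}\vec x_2^{(i)}$ are independent copies of $\vec z\sim\mathcal N(0,\frac{32}DI)$. Since $4m\|\vec u\|^2=4$, the margin of $h_S$ at example $i$ is
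\[
4+a_i,\qquad\text{where}\quad a_i=\vec z_i\cdot(\vec z_1+\dots+\vec z_m).
\]

\begin{lemma}\label{lem:moment}
Let $\lambda=D/(512m)$. Then $\E e^{-\lambda a_0}\le e^{2\lambda}$, and $\E e^{-\lambda a_i}\le e^{-27\lambda}$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
For $\vec v\in\mathbb R^D$ and $t<D/64$, the Gaussian integral and the inequality $s\le e^{s-1}$ give
\[
\E e^{\vec v\cdot\vec z}=e^{16\|\vec v\|^2/D},\qquad
\E e^{t\|\vec z\|^2}=\Bigl(\frac1{1-64t/D}\Bigr)^{D/2}\le\exp\frac{32t}{1-64t/D}.
\]
In $e^{-\lambda a_i}$, fix $\vec z_i$ and integrate out the other vectors. There are at most $m$ of them, and each contributes the factor $e^{\lambda\|\vec z_i\|^2/(32m)}$. When $i\ge1$ there is also the factor $e^{-\lambda\|\vec z_i\|^2}$. As $\lambda/D\le1/512$,
\begin{align*}
\E e^{-\lambda a_0}&=\E e^{\lambda\|\vec z\|^2/32}\le\exp\frac{\lambda}{1-2/512}\le e^{2\lambda},\\
\E e^{-\lambda a_i}&\le\E e^{-31\lambda\|\vec z\|^2/32}\le\exp\frac{-31\lambda}{1+62/512}\le e^{-27\lambda}.\qedhere
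\end{align*}
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:proof}

Condition \eqref{eq:D} gives $e^{-\lambda}\le\epsilon\delta$ and $e^{-\lambda}\le(24m)^{-2}$.

\textbf{Generalization.} For $\gamma\le1$ we have $\ell_\gamma(t)\le e^{\lambda(1-t)}$, so Lemma~\ref{lem:moment} gives
\[
\E\,\LD(h_S)=\E\,\ell_\gamma(4+a_0)\le e^{-3\lambda}e^{2\lambda}\le\epsilon\delta.
\]
By Markov's inequality, $\etest\le\epsilon$. The training loss is nonnegative, so $\egen\le\epsilon$ as well.

\textbf{Uniform convergence.} Now let $\gamma\ge0$ be arbitrary. Fix a typical set $\Sd$ and write $U=U(\Sd)$. Let $S'$ be $S$ with every $\vec x_2^{(i)}$ negated. Then $S'\sim\mathcal D^m$, and the margins of $h_S$ on $S'$ are $4-a_i$. For $i\ge1$, Markov's inequality and Lemma~\ref{lem:moment} give $\Pr[a_i\le26]\le e^{26\lambda}e^{-27\lambda}=e^{-\lambda}$. Hence the event
\[
\mathcal E=\{S\in\Sd,\ \ S'\in\Sd,\ \ a_1,\dots,a_m>26\}
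\]
has probability at least $1-2\delta-me^{-\lambda}\ge\frac12-\frac1{576}>\delta$. On $\mathcal E$ we have $\Lh_{S'}(h_S)=1$ and $\Lh_S(h_S)\le\ell_\gamma(30)$, and so, by the definition of $U$,
\begin{equation}\label{eq:key}
\LD(h_S)\ge1-U,\qquad \LD(h_S)-\Lh_S(h_S)\ge1-U-\ell_\gamma(30).
\end{equation}
The event $\mathcal E$ meets every event of probability at least $1-\delta$. Therefore $\etest\ge1-U$ and $\egen\ge1-U-\ell_\gamma(30)$. Taking the infimum over $\Sd$ proves (ii). For $\gamma\le1$ we get $\eunif\ge1-\etest\ge1-\epsilon$, which completes (i). \qed

\section{Further Remarks}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{The exact range of $\gamma$}\label{app:range}

We prove Proposition~\ref{prop:range}. Taking $\tilde S=S$ in the definition of $U$ shows that $\egen\le\eunif$. The case $\gamma\le30$ is in Theorem~\ref{thm:main}. So it suffices to show that $\egen\ge1/2$ for $30\le\gamma\le64$, and that $\eunif<1/2$ for $\gamma>64$ and large $D$.

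\textbf{The case $30\le\gamma\le64$.} Write $t_+=\max(t,0)$, so that $1-\ell_\gamma(t)=\min(1,t_+/\gamma)$. Then
\begin{align*}
1-\ell_\gamma(4+a)&\le\frac{4+a}{\gamma}+\frac{(-4-a)_+}{30}&&\text{for all }a,\\
1-\ell_\gamma(4+a)&\ge\frac4\gamma+\frac{\min(a,40)}{64}\ge\frac4\gamma+\frac a{64}-\frac{(a-40)_+}{30}&&\text{for }a\ge0,
\end{align*}
where the second line uses $\frac4{30}+\frac{40}{64}<1$. We have $\E[a_0\mid S]=0$ and $\sum_{i=1}^m a_i=\|\vec w_2\|^2=32mQ/D$, where $Q$ is chi-squared with $D$ degrees of freedom. With probability at least $1-1/576$, all of $a_1,\dots,a_m$ are positive, and then
\begin{equation}\label{eq:gap}
\LD(h_S)-\Lh_S(h_S)\ge\frac Q{2D}-\frac T{30},\qquad
T=\E[(-4-a_0)_+\mid S]+\frac1m\sum_{i=1}^m(a_i-40)_+ .
\end{equation}
This lower bound is at least $1/2$ if $T\le15/D$ and $Q\ge D+1$.

To bound $T$, repeat the calculation of Lemma~\ref{lem:moment} with the opposite sign. For $i\ge1$ it gives
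\[
\E e^{\lambda a_i}\le\E e^{33\lambda\|\vec z\|^2/32}\le\exp\frac{33\lambda}{1-66/512}\le e^{38\lambda}.
\]
Since $t_+\le e^{\lambda t}/\lambda$, we get $\E T\le2e^{-2\lambda}/\lambda$. Hence $\Pr[T>15/D]\le\frac{1024}{15}me^{-2\lambda}<0.001$.

For $Q$ we use the Berry--Esseen theorem \cite[Section XVI.5]{feller}: if $X_1,\dots,X_D$ are i.i.d.\ with mean $0$ and variance $1$, then the distribution function of $D^{-1/2}\sum_kX_k$ is everywhere within $3\,\E|X_1|^3/\sqrt D$ of the standard normal distribution function $\Phi$. Take $X_k=(g_k^2-1)/\sqrt2$ with $g_k$ standard normal. Then $\E|X_1|^3\le(\E X_1^4)^{1/2}=\sqrt{15}<4$. Since $D\ge1024\ln24>57^2$,
\[
\Pr[Q\ge D+1]\ge1-\Phi\Bigl(\frac1{\sqrt{2D}}\Bigr)-\frac{12}{\sqrt D}\ge\frac12-\frac{13}{\sqrt D}>0.27.
\]
So the gap in \eqref{eq:gap} is at least $1/2$ with probability greater than $0.27-0.001-1/576>1/4\ge\delta$. Thus $\egen\ge1/2$.

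\textbf{The case $\gamma>64$.} Choose $\eta>0$ with $64+4\eta<\gamma$. Let $Z$ be the matrix with rows $\vec z_1,\dots,\vec z_m$. As in \cite{zss}, we fix $m$ and let $D\to\infty$, so that $ZZ^\top\to32I$ in probability by the law of large numbers. For large $D$, the set $\Sd=\{S:\|Z\|_{\mathrm{op}}^2\le32+\eta\}$ is therefore typical.

Take $S,\tilde S\in\Sd$, with matrices $Z,\tilde Z$. The vector $\vec w_2=Z^\top\vec 1$ learned on $S$ satisfies $\|\vec w_2\|^2\le(32+\eta)m$. By Cauchy--Schwarz, for large $D$,
\[
\frac1m\sum_{i=1}^m|\vec w_2\cdot\tilde{\vec z}_i|\le\frac{\|\tilde Z\vec w_2\|}{\sqrt m}\le32+\eta,
\qquad
\E_{\vec z}|\vec w_2\cdot\vec z|\le\sqrt{\frac{32(32+\eta)m}{D}}\le\eta .
\]
The function $\ell_\gamma$ is $1/\gamma$-Lipschitz. So $\Lh_{\tilde S}(h_S)$ is within $(32+\eta)/\gamma$ of $\ell_\gamma(4)$, and $\LD(h_S)$ is within $\eta/\gamma$ of $\ell_\gamma(4)$. Hence $\eunif\le(32+2\eta)/\gamma<1/2$. \qed

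\subsection{Margin bounds fail for every $\gamma$}\label{app:margin}

In \cite[Appendix G.1]{nk}, the unrestricted clause is used to deduce that, for every $\gamma\ge0$,
\[
\Pr\bigl[\Lh_S(h_S)+\eunif\ge\tfrac12\bigr]>\delta .
\]
This follows directly from Appendix~\ref{app:proof}. On $\mathcal E$, the definition of $U$ and \eqref{eq:key} give $\Lh_S(h_S)+U\ge\LD(h_S)\ge1-U$. The left side is also at least $U$, so it is at least $1/2$. This holds with probability at least $\frac12-\frac1{576}$ for every typical set, and we may let $U$ decrease to $\eunif$.

\subsection{Removing the factor $\ln m$}\label{app:log}

Let $\gamma\le1$ and $\delta\le1/4$, and assume only that $D\ge512\,m\ln\frac1{\epsilon\delta}$, so that $e^{-\lambda}\le\epsilon\delta$. The proof that $\egen\le\epsilon$ is unchanged. The nonnegative variable $F=\LD(h_S)+1-\Lh_{S'}(h_S)$ satisfies
\[
\E F\le e^{-\lambda}+\Pr[a_1\le26]\le2\epsilon\delta\le\epsilon/2 .
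\]
For any typical set, $S$ and $S'$ both lie in it with probability at least $1/2$, and then $F\ge1-U$. Hence $(1-U)/2\le\epsilon/2$, and $\eunif\ge1-\epsilon$.

\end{document}
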